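# Pooling clean and noisy observations in the convolution structure density model

Claude

*Autonomous unpublished manuscript*

A bounded density from an anisotropic Nikol'skii class on $\mathbb R^d$ is to be estimated in $\mathbb L_p$, $1<p<\infty$, from several samples. Each sample is either clean or blurred by a known, moderately ill-posed noise. Off the boundaries between the tail, dense and sparse zones, we find the minimax risk up to constants, uniformly in the sample sizes, and attain it adaptively. This risk is not always that of the best sample. Two samples of equal accuracy give a polynomially smaller risk exactly when they belong to different zones. The risk of the pair is at least of the order of the product of their risks, and the exponent in this bound cannot be improved. When the argument of the characteristic function of the noise stays away from $\pi$, we also obtain the minimax risk for partially contaminated observations, uniformly in the contaminated proportion $\alpha$. There, $(1-\alpha)n$ clean observations with unknown indexes are worth $(1-\alpha)^2n$ identified ones. These results follow from a non-asymptotic theorem in which every observation has its own noise law.

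*Keywords:* $\mathbb L_p$-risk; adaptive estimation; deconvolution; minimax rates; Nikol'skii spaces; partially contaminated observations

## 1. Introduction

Accurate measurements are often scarce, while inaccurate ones are plentiful. This paper determines how well a density can be estimated when both kinds are available.

**Partially contaminated observations.** Lepski and Willer [15] study the model

$$Z_i=X_i+\varepsilon_iY_i,\qquad i=1,\dots,n.\tag{1.1}$$

The $X_i$ have an unknown density $f$, the $Y_i$ have a known density $g$, and the $\varepsilon_i$ are Bernoulli variables with known mean $\alpha$. All these variables are independent. They ask whether one can match, without seeing the $\varepsilon_i$, the accuracy provided by the clean observations. For fixed $\alpha<1$, and under a non-vanishing condition on the noise, the answer is yes [15, 16]. At $\alpha=1$ the rate jumps to that of deconvolution.

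Asymptotics with fixed $\alpha$ do not describe this transition. Nor do they tell us whether a large noisy sample can help a small clean one. The natural guess is that the two together have the better of the two rates.

This guess is false in a classical setting. Take $d=1$, the $\mathbb L_2$-loss, Laplace noise, and the bounded Nikol'skii class with $\beta=r=1$, a slight enlargement of a bounded variation ball. With $m$ clean and $n$ noisy observations, we show that the minimax risk is of order

$$\min\Big\{m^{-1/3},\ \Big(\frac{\ln (en)}{n}\Big)^{1/10},\ \frac{\ln^{1/4}(e+n^{1/7}m^{-1/3})}{m^{3/16}\,n^{1/16}}\Big\}.\tag{1.2}$$

The first two terms are the risks of the separate samples. The third is polynomially smaller than both when $m=n^\nu$ with $1/5<\nu<3/7$. In dimension two the effect can be much larger: the exponents of the two risks can almost add up.

**Model with individual noise laws.** We work with independent observations

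$$Z_i=X_i+Y_i,\qquad Y_i\sim G_i,\qquad i=1,\dots,n,\tag{1.3}$$

where $X_i$ has density $f$, $Y_i$ is independent of $X_i$, and the $G_i$ are known probability measures on $\mathbb R^d$. A clean observation has $G_i=\delta_0$. Model (1.1) corresponds to $G_i=(1-\alpha)\delta_0+\alpha g(y)\,dy$.

**The minimax framework.** Let $\Sigma$ be the class of bounded densities defined in Section 2. For $1<p<\infty$ put

$$\mathcal R_p[\tilde f]=\sup_{f\in\Sigma}\big(\mathbb E_f\|\tilde f-f\|_p^p\big)^{1/p},\qquad \phi=\inf_{\tilde f}\mathcal R_p[\tilde f],$$

the infimum being over all estimators. We seek bounds on $\phi$ whose constants do not depend on the sample sizes or on $\alpha$.

**Overview of the existing results.** For direct observations, the dense and sparse zones go back to [6] and the tail zone to [11]. Anisotropic classes are treated in [9]. For deconvolution with one noise law, see [7], and [2, 17] in the anisotropic case. Model (1.1) was introduced in [10] and extended to several dimensions in [20].

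The closest works are [15], which gives lower bounds for fixed $\alpha$, and [16], which gives adaptive upper bounds. For bounded densities these agree up to logarithmic factors.

The linear estimator for (1.3) that we start from is due to Delaigle and Meister [5], who studied quadratic loss. In multichannel deconvolution with Gaussian errors, the upper bounds of [14] for smooth blurring kernels are expressed through one best channel.

Gains from pooling are known through other mechanisms. Boxcar channels can fill in each other's Fourier zeros [4], and two regression designs can cover different regions [18]. Daras, Cherapanamjeri and Daskalakis [3] observe experimentally that a few clean images greatly increase the value of many noisy ones, and they study this theoretically for Gaussian mixtures. In our setting the characteristic functions have no zeros and all samples have the same target. We know of no earlier appearance of the mixed rates in Theorem 2.

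Section 2 contains the assumptions and Section 3 the results. Section 4 constructs the estimator and gives examples. The theorems are proved in Sections 5 and 6, and three lemmas in the Appendix.

## 2. Definitions and assumptions

**Anisotropic Nikol'skii classes.** Let $\Delta^k_{u,j}$ be the $k$th order difference with step $u$ in the variable $x_j$. Fix $\vec\beta\in(0,\infty)^d$, $\vec r\in[1,\infty]^d$, $\vec L\in[1,\infty)^d$, $M>0$, and integers $k_j>\beta_j$.

**Definition 1.** The class $\Sigma$ consists of the probability densities $f$ on $\mathbb R^d$ such that $\|f\|_\infty\le M$ and

$$\|f\|_{r_j}\le L_j,\qquad \|\Delta_{u,j}^{k_j}f\|_{r_j}\le L_j|u|^{\beta_j},\qquad u\in\mathbb R,\ j=1,\dots,d.$$

This is the class in Theorem 2 of [15], with the orders $k_j$ fixed. For $\vec\mu\in[0,\infty)^d$ set

$$\frac1{\beta(\vec\mu)}=\sum_{j=1}^d\frac{2\mu_j+1}{\beta_j},\qquad \frac1{\omega(\vec\mu)}=\sum_{j=1}^d\frac{2\mu_j+1}{\beta_jr_j},\qquad \gamma=\beta(0)\Big[1-\frac1{\omega(0)}\Big]_+ .$$

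**Assumptions on the noise.** Write $\check G(t)=\int e^{-i\langle t,x\rangle}G(dx)$. For $J\subseteq\{1,\dots,d\}$ let $\mathfrak D^J=\prod_{j\in J}\partial/\partial t_j$, with $\mathfrak D^\emptyset$ the identity. For $h\in(0,1]^d$ put

$$V_h=\prod_{j}h_j,\qquad S(t)=\sum_{i=1}^n|\check G_i(t)|^2,\qquad I(h)=\min\{S(t):|t_j|\le 1/h_j\ \forall j\}.$$

Thus $I(h)$ is the effective sample size at resolution $h$. It is nondecreasing in each $h_j$.

The first assumption is used only for lower bounds.

**Assumption 1.** The derivatives $\mathfrak D^J\check G_i$ exist and are continuous on $\{\min_j|t_j|>1\}$. For some $\Upsilon\ge1$:

(i) $G_i([-\Upsilon,\Upsilon]^d)\ge1/\Upsilon$ for all $i$;

(ii) $\sum_{i}\sum_J|\mathfrak D^J\check G_i(t)|^2\le\Upsilon I(h)$ whenever $h\in(0,1]^d$ and $\Upsilon<|t_j|h_j<2\Upsilon$ for all $j$.

The second is used to make the rates explicit.

**Assumption 2.** For a finite set $\mathcal I$, vectors $\vec\mu^k\in[0,\infty)^d$ and real numbers $n_k\ge0$,

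$$\Upsilon^{-1}I(h)\le\sum_{k\in\mathcal I}n_k\prod_jh_j^{2\mu^k_j}\le\Upsilon I(h),\qquad h\in(0,1]^d.$$

Call a law $G$ *moderately ill-posed of order $\vec\mu$* if the derivatives $\mathfrak D^J\check G$ are continuous and, for some $c,C>0$ and all $t$ and $J$,

$$|\check G(t)|\ge c\prod_j(1+t_j^2)^{-\mu_j/2},\qquad |\mathfrak D^J\check G(t)|\le C\prod_j(1+t_j^2)^{-\mu_j/2}.\tag{2.1}$$

This corresponds to Assumptions 1–2 and condition (4.3) of [15]. The Dirac mass has order $0$, and the univariate Laplace law has order $2$. For finitely many samples of sizes $n_k$ with such laws, Assumptions 1 and 2 hold with $\Upsilon$ independent of the sizes.

Assumption 1 also covers centered Gaussian errors with arbitrary covariances $\varsigma_i^2\,\mathrm{Id}$, $0\le\varsigma_i\le1$. Indeed, in that case $|\mathfrak D^J\check G_i(t)|^2\le Ce^{-\varsigma_i^2|t|^2/2}$.

Constants $c,C$, and those implicit in $\asymp$, may depend on the class, on $p$, $\Upsilon$ and the $\vec\mu^k$, and on the fixed tuning of the estimator. They never depend on the sample sizes, on $\alpha$, or on the parameter $v$ introduced next.

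## 3. Main results

**The error profile.** For $v>0$ consider the average error over the worst set of volume $v$:

$$\|u\|_{(v)}=\frac1v\sup_{|E|\le v}\int_E|u|.$$

Put $\ell(v)=\ln(1+1/v)$ and $\bar a(v)=1\wedge v^{-1}$. For $0<a\le\bar a(v)$ define $h(a,v)\in(0,1]^d$ by $h_j(a,v)=(av^{1/r_j})^{1/\beta_j}$, and let

$$B(v)=\sup\big\{a\in(0,\bar a(v)]:\ a^2V_{h(a,v)}I(h(a,v))\le\ell(v)\big\}.\tag{3.1}$$

The function $B$ is positive and nonincreasing. If $a$ is admissible for $v$ and $z\ge1$, then $a/z$ is admissible for $zv$. Hence $vB(v)$ is nondecreasing, and $B$ is continuous.

If $\gamma>0$, let $v_*\in(0,1]$ be the solution of $B(v)=v^\gamma$. If $\gamma=0$, let $v_*=0$. The *error profile* is

$$A(v)=B(v\vee v_*),\qquad v>0.$$

**Theorem 1.** *Let $1<p<\infty$.*

(1) *For arbitrary noise laws, the estimator $\hat f$ of Section 4 satisfies*
$$\mathcal R_p[\hat f]\le C\Big(\int_0^\infty A^p(v)\,dv\Big)^{1/p}.$$
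*It depends on the class only through $M$ and an upper bound $\bar\beta$ for $\max_j\beta_j$.*

(2) *Under Assumption 1,*
$$\inf_{\tilde f}\sup_{f\in\Sigma}\mathbb E_f\|\tilde f-f\|_{(v)}\asymp A(v)\quad\text{for all }v>0,\qquad \phi\ge c\sup_{v>0}v^{1/p}A(v).$$

(3) *The two bounds on the $\mathbb L_p$-risk differ by a factor of at most $C\ln^{1/p}(en)$.*

**Rates for pooled samples.** Under Assumption 2 define

$$b_k=\frac1{2+1/\beta(\vec\mu^k)},\qquad w_k=\frac1{\omega(\vec\mu^k)},\qquad s_k^-=\frac1p-b_kw_k,\qquad s_k^+=s_k^--b_k .$$

In all rate formulas, $n_k$ stands for $n_k\vee1$. The rate of sample $k$ alone is

$$\psi_k=\begin{cases}n_k^{-\frac{1-1/p}{1/b_k-1-w_k}},& s_k^+>0\quad\text{(tail zone)};\\[1mm] n_k^{-b_k},& s_k^+<0<s_k^-\quad\text{(dense zone)};\\[1mm] \big(\ln(en_k)/n_k\big)^{\frac{\gamma+1/p}{\gamma/b_k+w_k}},& s_k^-<0\quad\text{(sparse zone)}.\end{cases}$$

These are the zones and rates of Theorem 2 in [15]. Its two sparse zones correspond to $\gamma>0$ and $\gamma=0$.

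Two further rates involve a pair of samples. If $s_k^+>0>s_l^+$, put

$$\psi^+_{kl}=n_k^{-\theta b_k}\,n_l^{-(1-\theta)b_l},\qquad \theta=\frac{|s_l^+|}{s_k^++|s_l^+|}.$$

If $s_k^->0>s_l^-$, put

$$\psi^-_{kl}=\Big(\frac{\mathfrak l}{n_k}\Big)^{\theta b_k}\Big(\frac{\mathfrak l}{n_l}\Big)^{(1-\theta)b_l},\qquad \theta=\frac{|s_l^-|}{s_k^-+|s_l^-|},\qquad \mathfrak l=\ln\big(e+n_l^{b_l}n_k^{-b_k}\big).$$

In the other cases set $\psi_{kl}^\pm=\infty$. Finally, let

$$\psi=\min_{k,l\in\mathcal I}\ \min\{\psi_k,\ \psi_{kl}^+,\ \psi_{kl}^-\}.$$

**Theorem 2.** *Let $1<p<\infty$, let Assumptions 1 and 2 hold, and suppose that none of the numbers $s_k^\pm$ is zero. Then, uniformly in the sample sizes,*

$$\phi\asymp\mathcal R_p[\hat f]\asymp\psi .$$

The next theorem tells when pooling helps, and by how much.

**Theorem 3.** *Under the conditions of Theorem 2, let $\mathcal I=\{0,1\}$.*

(1) *If the two samples belong to the same zone, then $\phi\asymp\psi_0\wedge\psi_1$.*

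(2) *If they belong to different zones, there is $\epsilon>0$, independent of the sample sizes, such that $\phi\le C(\psi_0\vee\psi_1)^{1+\epsilon}$.*

(3) *In either case, $\phi\ge c\,\psi_0\psi_1$.*

(4) *For every $p\in(1,\infty)$ and $\epsilon>0$ there are a class on $\mathbb R^2$ and a moderately ill-posed noise with the following property. For a clean and a noisy sample of suitable sizes $n_0\le n_1$, both tending to infinity, $\phi\le C(\psi_0\psi_1)^{1-\epsilon}$.*

**Partially contaminated observations.** Write $\psi(n_0,n_1)$ for the rate $\psi$ with $\vec\mu^0=0$ and $\vec\mu^1=\vec\mu$.

**Theorem 4.** *Let $1<p<\infty$, let $g$ be moderately ill-posed of order $\vec\mu$, and suppose that $s_0^\pm$ and $s_1^\pm$ are nonzero.*

(1) *If exactly $m$ of the $n$ observations are clean and their indexes are known, then $\phi\asymp\psi(m,n)$.*

(2) *Suppose also that $\operatorname{Re}\check g\ge-(1-c_0)|\check g|$ on $\mathbb R^d$ for some $c_0\in(0,1]$. Then in model (1.1), uniformly in $n\geq1$ and $\alpha\in[0,1]$,*

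$$\phi\asymp\psi\big((1-\alpha)^2n,\ n\big).$$

We add four comments.

$1^0$. Write $A_k$ for the profile of sample $k$ alone. We shall see that $A\asymp\min_kA_k$ under Assumption 2. So for each norm $\|\cdot\|_{(v)}$, one sample is as good as all of them. The $\mathbb L_p$-loss involves every $v$, however, and the best sample changes with $v$. The zone of a sample records whether its least favorable errors occupy a large set, a set of volume about one, or a small set. Samples from different zones therefore have different weaknesses.

$2^0$. The formula for $\psi$ involves at most two samples at a time. Among any fixed number of samples, some pair already achieves the rate of the whole collection.

$3^0$. Let $\varrho(\nu)$ be the exponent of $1/n$ in $\psi(n^\nu,n)$, for $\nu\le1$. It is constant up to some $\nu_*\in[0,1]$ and strictly increasing afterwards. For $1-\alpha=n^{-u}$, Theorem 4 gives the exponent $\varrho(1-u)$ with the indexes and $\varrho(1-2u)$ without them. Thus the indexes improve the exponent exactly when $0<u<1-\nu_*$. Under the conditions of that theorem, this answers the question of [15] throughout the transition to pure deconvolution.

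$4^0$. For one sample, Theorem 2 gives the rates of [15] without the additional logarithms in [16]. On a boundary $s_k^\pm=0$, we determine the risk only up to the factor in Theorem 1(3). Unbounded densities are not treated.

## 4. How are the bounds attained?

### 4.1. Construction of the estimator

Fix an even real Schwartz function $\mathcal K$ with $0\le\check{\mathcal K}\le1$, such that $\check{\mathcal K}=1$ on $[-1/2,1/2]$ and $\check{\mathcal K}=0$ outside $[-1,1]$. Put $K_h(x)=\prod_jh_j^{-1}\mathcal K(x_j/h_j)$ and $\mathbf k=\|\mathcal K\|_1^d\ge1$. When $I(h)>0$, define, as in [5],

$$\hat f_h(x)=\sum_{i=1}^nW_i(x-Z_i),\qquad \check W_i=\check K_h\,\overline{\check G_i}\,/\,S,$$

with $\check W_i=0$ off the support of $\check K_h$. The $W_i$ are real. Taking Fourier transforms gives

$$\mathbb E_f\hat f_h=K_h\star f,\qquad K_h\star\hat f_\eta=K_\eta\star\hat f_h.\tag{4.1}$$

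*First step: one bandwidth for each volume.* Set

$$\sigma_h^2=\frac1{V_hI(h)},\qquad U_v(h)=\sigma_h\sqrt{\ell(v\vee V_h)}.$$

The function $U_v$ is nonincreasing in each $h_j$. Let $\mathcal H_v$ be the set of $h\in\{1,\frac12,\frac14,\dots\}^d$ with $U_v(h)\le\bar a(v)$. It is finite, since $I\le n$.

We apply the selection rule of Goldenshluger and Lepski [8] in the norm $\|\cdot\|_{(v)}$. Let $\hat h$ minimize over $\mathcal H_v$ the criterion

$$\Gamma(h)=\max_{\eta\in\mathcal H_v}\Big[\|K_h\star\hat f_\eta-\hat f_\eta\|_{(v)}-2\mathbf ky\,U_v(\eta)\Big]_++2\mathbf ky\,U_v(h).$$

The constant $y$ is fixed in Section 5.4. Put $\hat f^{\,v}=\hat f_{\hat h}$ if $\mathcal H_v\neq\emptyset$ and $\|\hat f_{\hat h}\|_{(v)}\le2(M\vee1)\bar a(v)$. Otherwise put $\hat f^{\,v}=0$.

*Second step: one function for all volumes.* For $u\in\mathbb L_p$ let

$$\mathcal T(u)=\Big(\sum_{l\in\mathbb Z}2^l\,\|u-\hat f^{\,2^l}\|_{(2^l)}^p\Big)^{1/p}.$$

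By Lemma 1 below and the truncation just made, this convex functional is finite and continuous on $\mathbb L_p$. Fix a dense sequence in $\mathbb L_p$. The estimator $\hat f$ is its first element satisfying $\mathcal T(\hat f)\le\inf\mathcal T+1/n$.

The quantity $v\|u\|_{(v)}$ is the $K$-functional of the couple $(\mathbb L_1,\mathbb L_\infty)$, so the second step is a form of real interpolation [1]. Bandwidths that depend on the size of the error appear in the risk analyses of [9, 12].

### 4.2. Particular cases

In the first two examples, $d=1$, $\beta=1$, the noise is Laplace, and $(n_0,n_1)=(m,n)$. Hence $b_0=1/3$ and $b_1=1/7$.

For $r=1$ and $p=2$ we have $s_0^+=-1/6$, $s_0^-=1/6$ and $s_1^-=-3/14$. The clean sample is dense, the noisy one is sparse, and Theorem 2 gives (1.2). In model (1.1) with $1-\alpha=n^{-u}$, the mixed rate applies for $2/7<u<2/5$.

For $r=\infty$ and $p=4$ we have $s_0^+=-1/12$ and $s_1^+=3/28$. Now the noisy sample belongs to the tail zone, and

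$$\phi\asymp\min\{m^{-1/3},\ n^{-1/8},\ m^{-3/16}n^{-1/16}\}.$$

Finally, let $r_j=r$ for all $j$, in any dimension. Then $s_k^-=1/p-1/r+2b_k/r$. If $r=p\ne2$, all samples belong to the same zone, and pooling improves only the constant. If $r\ne p$ and the clean sample is dense, every noise of sufficiently high order belongs to another zone, so Theorem 3(2) applies.

## 5. Proof of Theorem 1

### 5.1. Technical lemmas

The norm $\|\cdot\|_{(v)}$ is nonincreasing in $v$. We use the elementary relations

$$\|u\|_{(v)}=\sup\Big\{\int\varphi u:\ \|\varphi\|_1\le1,\ \|\varphi\|_\infty\le 1/v\Big\},\tag{5.1}$$

$$\|u\|_{(v)}\le v^{-1/r}\|u\|_r\quad(1\le r\le\infty),\qquad \|K_h\star u\|_{(v)}\le\mathbf k\|u\|_{(v)}.\tag{5.2}$$

**Lemma 1.** (1) *For $1<p<\infty$, $\ \|u\|_p^p\le\sum_{l\in\mathbb Z}2^l\|u\|^p_{(2^l)}\le C\|u\|_p^p$.*

(2) *If $u\in\mathbb L_2$ and $\check u$ vanishes outside $\prod_j[-1/h_j,1/h_j]$, then $\|u\|_\infty\le C\|u\|_{(V_h)}$.*

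**Lemma 2.** *For $f\in\Sigma$, $h\in(0,1]^d$ and $v>0$,*

$$\|K_h\star f-f\|_{(v)}\le C\sum_jh_j^{\beta_j}v^{-1/r_j}.$$

*If $\gamma>0$, $v\le1$ and $h\ge h(v^\gamma,v)$ coordinatewise, the same bound holds for $\|K_h\star f-f\|_\infty$.*

Write $\xi_h=\hat f_h-K_h\star f$.

**Lemma 3.** *There are $c_1,y_1>0$, depending only on $d$, $M$ and $\mathcal K$, such that for all $f\in\Sigma$, $v>0$, $h\in\mathcal H_v$ and $y\ge y_1$,*

$$\mathbb P_f\big\{\|\xi_h\|_{(v)}>yU_v(h)\big\}\le\exp\{-c_1y\,\ell(V_h)\}.$$

We also note that

$$V_{h(a,v)}=a^{1/\beta(0)}v^{1/\omega(0)},\qquad\text{so that}\quad V_{h(v^\gamma,v)}=v\quad\text{if }\gamma>0,\ v\le1.\tag{5.3}$$

### 5.2. Construction of a finite set of functions

Fix $v>0$ with $v\ge v_*$, and put $a=B(v)/2$ and $h=h(a,v)$. Then

$$a(1\vee v)\le1,\qquad a^2V_hI(h)\le\ell(v),\qquad V_h\le v.\tag{5.4}$$

Only the last inequality needs checking, and only for $v<1$. It follows from (5.3): if $\gamma=0$ then $1/\omega(0)\ge1$, and if $\gamma>0$ then $a\le B(v_*)\le v^\gamma$.

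As in [15], we perturb a density with Cauchy tails. Let $N=N_0(1\vee v)^{1/d}$, where $N_0$ is a large constant, and put

$$f^{(0)}(x)=(\pi N)^{-d}\prod_j(1+x_j^2/N^2)^{-1}.$$

For every $z\in[-N,N]^d$,

$$1/f^{(0)}(x)\le (3\pi N)^d\prod_j\big(1+(x_j-z_j)^2\big).\tag{5.5}$$

Choose a real Schwartz function $\lambda$ on $\mathbb R^d$ with $\lambda(0)=1$, whose Fourier transform has compact support in $\{1<|t_j|<2\ \forall j\}$. Choose $\rho\in(0,1/4]$ and $D\ge1$ so that

$$\lambda(x)\ge\frac34,\qquad \sum_{l\in\mathbb Z^d\setminus\{0\}}|\lambda(x-Dl)|\le\frac18,\qquad x\in[-\rho,\rho]^d.\tag{5.6}$$

Put $\Lambda(x)=\lambda(\Upsilon x_1/h_1,\dots,\Upsilon x_d/h_d)$ and

$$R=\lfloor v/V_h\rfloor\ge1,\qquad Q=\lceil16(1\vee v^{-1})\rceil .$$

The lattice $\prod_j(Dh_j/\Upsilon)\mathbb Z$ has at least $(N/D)^d/V_h$ points in $[-N,N]^d$. This is at least $RQ$ if $N_0\ge17D$. Select $R$ disjoint groups of $Q$ such points. For every choice $\mathbf z=(z^1,\dots,z^R)$ of one point from each group, define

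$$f_{\mathbf z}=f^{(0)}+F_{\mathbf z},\qquad F_{\mathbf z}=\kappa a\sum_{\iota=1}^R\Lambda(\cdot-z^\iota).$$

We check that $f_{\mathbf z}\in\Sigma$ when $N_0$ is large and then $\kappa>0$ is small.

By (5.4), (5.5) and the rapid decay of $\lambda$, we have $|F_{\mathbf z}|\le C\kappa N_0^df^{(0)}\le f^{(0)}/2$. Also $\int\Lambda=0$. Thus $f_{\mathbf z}$ is a density. It is bounded by $M\wedge1$ for large $N_0$, and hence $\|f_{\mathbf z}\|_{r_j}\le1\le L_j$.

For $k\in\{0,k_j\}$, the sup-norm of $\partial_j^kF_{\mathbf z}$ is at most $C\kappa ah_j^{-k}$. Its $\mathbb L_1$-norm is at most $C\kappa ah_j^{-k}v$. Its $\mathbb L_{r_j}$-norm is therefore at most $C\kappa av^{1/r_j}h_j^{-k}=C\kappa h_j^{\beta_j-k}$. Similarly, $\|\partial_j^kf^{(0)}\|_{r_j}\le CN^{-k}$. Consequently,

$$\|\Delta_{u,j}^{k_j}f_{\mathbf z}\|_{r_j}\le C\Big(1\wedge\frac{|u|}N\Big)^{k_j}+C\kappa h_j^{\beta_j}\Big(1\wedge\frac{|u|}{h_j}\Big)^{k_j}\le C(N_0^{-\beta_j}+\kappa)|u|^{\beta_j}\le L_j|u|^{\beta_j}.$$

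### 5.3. Lower bound

$1^0$. Assumption 1(i) gives $G_i\star f_{\mathbf z}\ge\frac12G_i\star f^{(0)}\ge cf^{(0)}$. Let $\mathbf z$ and $\mathbf z'$ differ in one group. Bound the Kullback divergence of each observation by its $\chi^2$-divergence, and use (5.5):

$$\mathrm{KL}(\mathbb P_{f_{\mathbf z}},\mathbb P_{f_{\mathbf z'}})\le C\kappa^2a^2N^d\sum_i\int(G_i\star\Lambda)^2(x)\prod_j(1+x_j^2)\,dx .$$

By Plancherel's theorem, the sum equals $(2\pi)^{-d}\sum_i\sum_J\|\mathfrak D^J(\check G_i\check\Lambda)\|_2^2$. Assumption 1(ii) applies on the support of $\check\Lambda$, and $\|\mathfrak D^J\check\Lambda\|_2^2\le CV_h$ for every $J$. By the Leibniz formula, the sum is at most $CV_hI(h)$. Hence (5.4) gives, for small $\kappa$,

$$\mathrm{KL}(\mathbb P_{f_{\mathbf z}},\mathbb P_{f_{\mathbf z'}})\le C\kappa^2(1\vee v)\ell(v)\le\tfrac14\ln Q .$$

Draw $\mathbf z$ uniformly. Apply Fano's inequality [19] to one group, conditionally on the others. Every estimator of $z^\iota$ errs with probability at least $1-(\frac14\ln Q+\ln2)/\ln Q\ge1/2$.

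$2^0$. For a lattice point $z$, let $\Pi_z=z+\prod_j[-\rho h_j/\Upsilon,\rho h_j/\Upsilon]$. These boxes are disjoint and have volume $c_2V_h$, where $c_2=(2\rho/\Upsilon)^d\le1/2$. By (5.6), $F_{\mathbf z}\ge5\kappa a/8$ on $\Pi_z$ if $z$ is one of the $z^\iota$, and $F_{\mathbf z}\le\kappa a/8$ on $\Pi_z$ otherwise.

Given an estimator $\tilde f$, let $\hat z^\iota$ maximize $\int_{\Pi_z}(\tilde f-f^{(0)})$ over the $\iota$th group. If $\hat z^\iota\ne z^\iota$, then

$$\int_{\Pi_{z^\iota}\cup\Pi_{\hat z^\iota}}|\tilde f-f_{\mathbf z}|\ge\frac{\kappa a}2\,c_2V_h .$$

The union of all these boxes has volume at most $2Rc_2V_h\le v$. Averaging over $\mathbf z$ and using $R\ge v/(2V_h)$, we get

$$\sup_{f\in\Sigma}\mathbb E_f\|\tilde f-f\|_{(v)}\ge\frac{\kappa a\,c_2V_h}{2v}\cdot\frac R2\ge cA(v).$$

For $v<v_*$ the same bound follows from $\|\cdot\|_{(v)}\ge\|\cdot\|_{(v_*)}$. By (5.2), $\phi\ge cv^{1/p}A(v)$ for every $v$.

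### 5.4. Upper bound

Take $y\ge y_1$ with $c_1y\ge p\bar\beta+1$. We first prove that

$$\mathbb E_f\|\hat f^{\,v}-f\|_{(v)}^p\le CA^p(v),\qquad f\in\Sigma,\ v>0.\tag{5.7}$$

Since $\|f\|_{(v)}\le(M\vee1)\bar a(v)$, the error of $\hat f^{\,v}$ never exceeds $3(M\vee1)\bar a(v)$. For the same reason, truncation does not increase the error of $\hat f_{\hat h}$. So we may assume that $a:=2A(v)\le\bar a(v)$, and it suffices to study $\hat f_{\hat h}$.

$1^0$. *A good bandwidth.* Put $v'=v\vee v_*$, so that $\bar a(v')=\bar a(v)$. Let $h$ be obtained by rounding each coordinate of $h(a,v')$ up to a power of two. Since $a>B(v')$, we have $\sigma_h^2\ell(v')<a^2$.

If $v<v_*$, then $h\ge h(v_*^\gamma,v_*)$, and so $V_h\ge v_*$. In all cases, therefore, $v\vee V_h\ge v'$. We apply Lemma 2 at $v'$, using its second assertion if $v<v_*$, and obtain

$$U_v(h)\le a,\qquad \|K_h\star f-f\|_{(v)}\le Ca,\qquad \bar a(v)\,h_j^{\beta_j}\le Ca\quad\forall j.\tag{5.8}$$

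In particular, $h\in\mathcal H_v$.

$2^0$. *The selection rule.* Put $\zeta=\max_{\eta\in\mathcal H_v}[\|\xi_\eta\|_{(v)}-yU_v(\eta)]_+$. The identity

$$K_h\star\hat f_\eta-\hat f_\eta=K_\eta\star(K_h\star f-f)+K_h\star\xi_\eta-\xi_\eta,$$

together with (5.2) and (5.8), gives $\Gamma(h)\le C(a+\zeta)$. By (4.1),

$$\|\hat f_{\hat h}-\hat f_h\|_{(v)}\le\|\hat f_{\hat h}-K_h\star\hat f_{\hat h}\|_{(v)}+\|K_{\hat h}\star\hat f_h-\hat f_h\|_{(v)}\le\Gamma(h)+\Gamma(\hat h)\le2\Gamma(h).$$

Also $\|\hat f_h-f\|_{(v)}\le Ca+\zeta$. Hence $\|\hat f_{\hat h}-f\|_{(v)}\le C(a+\zeta)$.

$3^0$. *The remainder.* Integrating the bound of Lemma 3 gives

$$\mathbb E_f\zeta^p\le C\sum_{\eta\in\mathcal H_v}\big(U_v(\eta)V_\eta^{\bar\beta}\big)^pV_\eta .$$

If $\eta\ge h$ coordinatewise, then $U_v(\eta)\le U_v(h)\le a$. Otherwise $V_\eta\le h_j$ for some $j$, and (5.8) gives $U_v(\eta)V_\eta^{\bar\beta}\le\bar a(v)h_j^{\beta_j}\le Ca$. Since $\sum_\eta V_\eta\le2^d$, we get $\mathbb E_f\zeta^p\le Ca^p$. This proves (5.7) and completes assertion (2).

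$4^0$. *Passage to $\mathbb L_p$.* Lemma 1 and the triangle inequality give

$$\|\hat f-f\|_p\le\mathcal T(\hat f)+\mathcal T(f)\le2\mathcal T(f)+1/n .$$

By (5.7) and the monotonicity of $A$,

$$\mathbb E_f\mathcal T^p(f)\le C\sum_l2^lA^p(2^l)\le C\int_0^\infty A^p(v)\,dv .$$

Since $I\le n$, we have $A(1)\ge(\ln2/n)^{1/2}$, so the term $1/n$ is absorbed. This proves (1).

For (3), put $\delta=\sup_vv^{1/p}A(v)$, which lies in $[cn^{-1/2},1]$. Then $A(v)\le\min\{1,\delta v^{-1/p},v^{-1}\}$. Splitting the integral at $\delta^p$ and $\delta^{-p/(p-1)}$ gives $\int A^p\le C\delta^p\ln(e/\delta)$. $\square$

## 6. Proofs of Theorems 2–4

### 6.1. Proof of Theorem 2

$1^0$. For $h=h(a,v)$, Assumption 2 gives $a^2V_hI(h)\asymp\sum_kn_ka^{1/b_k}v^{w_k}$. Therefore

$$B(v)\asymp\bar a(v)\wedge\min_k\big[\ell(v)v^{-w_k}/n_k\big]^{b_k}.\tag{6.1}$$

Since $A=B\wedge\inf_v\max\{B(v),v^\gamma\}$, this also proves the relation $A\asymp\min_kA_k$ quoted in Section 3.

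We have $b_k(1+w_k)\le1$, so a term of (6.1) with $n_k\le1$ is at least $c\bar a(v)$. We may thus replace every $n_k$ by $n_k\vee1$.

Fix $0<\vartheta\le1\wedge\min_k|s_k^-|$ and put $\ell_0(v)=1+\vartheta[\ln(1/v)]_+$. Then $\ell(v)\asymp\ell_0(v)\wedge v^{-1}$. Define

$$F_k^-(v)=n_k^{-b_k}v^{s_k^-}\ell_0^{b_k}(v),\qquad F_k^+(v)=n_k^{-b_k}v^{s_k^+},$$

$$F_*^-(v)=v^{1/p+\gamma},\qquad F_*^+(v)=v^{1/p-1}.$$

Each function is strictly monotone, and its slope in logarithmic coordinates is bounded away from zero and infinity. In each pair, $F^-<F^+$ for $v<1$ and $F^->F^+$ for $v>1$.

Let $H$ be the minimum of all these functions. Call a function *active* at a point if it equals $H$ there. A point $\bar v$ maximizes $H$ exactly when an increasing function and a decreasing function are both active at $\bar v$. A maximizer exists because $H$ vanishes at $0$ and $\infty$. The two active functions show that

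$$H(v)\le H(\bar v)\exp\{-c|\ln(v/\bar v)|\}.\tag{6.2}$$

By (6.1), $H(v)\asymp v^{1/p}(B(v)\wedge v^\gamma)$. The right side equals $v^{1/p}A(v)$ for $v\ge v_*$. Below $v_*$, both of these expressions are increasing, and $A$ is constant. Together with (6.2), this gives

$$\sup_vv^{1/p}A(v)\asymp H(\bar v),\qquad \int_0^\infty A^p(v)\,dv\le CH^p(\bar v)+C\int_0^\infty H^p(v)\frac{dv}v\le CH^p(\bar v).$$

Theorem 1 now yields $\phi\asymp\mathcal R_p[\hat f]\asymp\max H$. It remains to compute this maximum.

$2^0$. *One sample.* Let $H_k=\min\{F_k^\pm,F_*^\pm\}$, with maximizer $v_k$ and maximum $\delta_k$. Note that $F_k^\pm(1)\le1=F_*^\pm(1)$.

In the tail zone, the maximum is at the crossing of $F_k^+$ and $F_*^+$. In the dense zone it is at $1$. In the sparse zone it is at the crossing of $F_k^-$ and $F_*^-$. Thus

$$v_k=\begin{cases}\delta_k^{-p/(p-1)},&\text{tail zone};\\ 1,&\text{dense zone};\\ \delta_k^{1/(\gamma+1/p)},&\text{sparse zone}.\end{cases}\tag{6.3}$$

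The two crossing equations are $v^{1/b_k-1-w_k}=n_k$ and $v^{\gamma/b_k+w_k}=\ell_0(v)/n_k$. In the second, $\ell_0(v)\asymp\ln(en_k)$. Hence $\delta_k\asymp\psi_k$ in all three zones.

$3^0$. *Several samples.* The crossing value of any increasing function with any decreasing one is at least $\max H$. Equality holds for a pair active at $\bar v$.

Such a pair can be chosen to involve at most one sample, or to have equal superscripts. For $\bar v\ne1$, equal superscripts are automatic. For $\bar v=1$, suppose that $F_k^-$ and $F_l^+$ are active and have opposite monotonicity. Then $F_l^-$ is also active, and its monotonicity is opposite to that of one of them.

Therefore $\max H$ is the least of the $\delta_k$ and the crossing values of the pairs $(F_k^+,F_l^+)$ and $(F_k^-,F_l^-)$ of opposite monotonicity.

At such a crossing, the common value equals $(F_k^\pm)^\theta(F_l^\pm)^{1-\theta}$. Our choice of $\theta$ cancels the power of $v$. For the sign $+$ this gives $\psi^+_{kl}$.

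For the sign $-$, the ratio $F_k^-/F_l^-$ equals $n_l^{b_l}n_k^{-b_k}$ at $v=1$, and its logarithmic slope lies between two positive constants. So $\ell_0(v)\asymp\mathfrak l$ at the crossing, and the value is of order $\psi_{kl}^-$. $\square$

### 6.2. Proof of Theorem 3

Here $H=H_0\wedge H_1$, which is nonincreasing in each sample size. As the real parameter $n_k$ runs over $[1,\infty)$, the number $\delta_k$ decreases continuously from $1$ to $0$.

(1) Increase the size of the less accurate sample until $\delta_0=\delta_1$. Then $v_0=v_1$ by (6.3), and $\max H$ equals this common value. For the original sizes it follows that $\max H\ge\delta_0\wedge\delta_1$. The reverse inequality is clear.

(2) Let $\delta=\delta_0\vee\delta_1$. Decrease the size of the more accurate sample until both maxima equal $\delta$. By (6.3), $|\ln(v_0/v_1)|\ge c\ln(1/\delta)$. Every $v$ is at least half this logarithmic distance from $v_0$ or from $v_1$. Applying (6.2) to $H_0$ and $H_1$ gives $\max H\le\delta^{1+\epsilon}$.

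(3) Assume $v_0\le v_1$, and put $p'=p/(p-1)$. All our functions have logarithmic slope at least $-1/p'$. The functions $F_1^\pm$ have slope at most $1/p$. Since $H=\min\{H_0,F_1^\pm\}$, on $[v_0,v_1]$ we have

$$H(v)\ge\min\big\{\delta_0(v/v_0)^{-1/p'},\ \delta_1(v/v_1)^{1/p}\big\}.$$

If these two curves do not cross on the interval, an endpoint gives $\max H\ge\delta_0\wedge\delta_1\ge\delta_0\delta_1$. If they cross, their common value is

$$\big(\delta_0v_0^{1/p'}\big)^{1/p}\big(\delta_1v_1^{-1/p}\big)^{1/p'}.$$

The bound $H_k(v)\le v^{1/p}\wedge v^{-1/p'}$ gives $v_0\ge\delta_0^p$ and $v_1^{-1}\ge\delta_1^{p'}$. So the common value is again at least $\delta_0\delta_1$.

(4) For a large integer $N$ take

$$\vec r=(1,\infty),\qquad \vec\beta=(1/N,1),\qquad \vec\mu^0=0,\qquad \vec\mu^1=(1,N^2).$$

Let the noise have characteristic function $\prod_j(1+t_j^2)^{-\mu_j^1/2}$. This is a product of symmetrized Gamma laws and satisfies (2.1). We have

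$$\gamma=0,\qquad 1/b_0=N+3,\quad w_0=N,\qquad 1/b_1=2N^2+3N+3,\quad w_1=3N .$$

For large $N$, the clean sample is sparse and the noisy one belongs to the tail zone. Take $n_k=\lceil\delta^{-1/b_k}\rceil$ with $\delta\to0$. Then $\phi\le C\psi_{10}^+\le C\delta$, while

$$\psi_0\psi_1\ge c\,\delta^{\frac{N+3}{pN}+\frac{2N^2+3N+3}{p'(2N^2+2)}}\ge c\,\delta^{1+3/N}.$$

Thus $\phi\le C(\psi_0\psi_1)^{N/(N+3)}$. $\square$

### 6.3. Proof of Theorem 4

With known indexes, (2.1) gives

$$I(h)\asymp m+(n-m)\prod_jh_j^{2\mu_j}\asymp m+n\prod_jh_j^{2\mu_j},$$

and Theorem 2 applies.

In model (1.1), the condition on $\operatorname{Re}\check g$ gives

$$|1-\alpha+\alpha\check g|^2\ge c_0\big[(1-\alpha)^2+\alpha^2|\check g|^2\big].$$

Since $|\check g|\le1-\alpha+\alpha|\check g|$, it follows that $|1-\alpha+\alpha\check g|^2\asymp(1-\alpha)^2+|\check g|^2$, uniformly in $\alpha$. Assumption 2 therefore holds with $n_0=(1-\alpha)^2n$ and $n_1=n$.

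Assumption 1(ii) follows from (2.1) and $|\mathfrak D^J(1-\alpha+\alpha\check g)|\le1-\alpha+|\mathfrak D^J\check g|$. Assumption 1(i) holds uniformly in $\alpha$ because it holds for $\delta_0$ and for $g$. Theorem 2 gives the result. $\square$

## Appendix

### A.1. Proof of Lemma 1

Let $u^*$ be the decreasing rearrangement of $|u|$. Then $\|u\|_{(v)}=v^{-1}\int_0^vu^*\ge u^*(v)$. This gives the first inequality in (1). The second is Hardy's inequality, $\int_0^\infty(v^{-1}\int_0^vu^*)^p\,dv\le(p/(p-1))^p\|u\|_p^p$.

For (2), write $u=K_{h/2}\star u$ and apply (5.1), using $\|K_{h/2}\|_1=\mathbf k$ and $\|K_{h/2}\|_\infty\le C/V_h$.

### A.2. Proof of Lemma 2

Let $P_j$ denote convolution with $h_j^{-1}\mathcal K(\cdot/h_j)$ in the variable $x_j$. Take a real Schwartz function $\chi$ on $\mathbb R$ with $\int\chi=1$ and $\check\chi$ supported in $[-1/2,1/2]$. Put

$$u=f-(-1)^{k_j}\int\chi(z)\,\Delta_{h_jz,j}^{k_j}f\,dz .$$

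Expanding the difference shows that $\check u$ vanishes for $|t_j|h_j>1/2$, so $P_ju=u$. Moreover, $\|f-u\|_{r_j}\le Ch_j^{\beta_j}$. Hence $\|f-P_jf\|_{r_j}\le Ch_j^{\beta_j}$. The first assertion follows from (5.2) and

$$f-K_h\star f=\sum_jP_1\cdots P_{j-1}(f-P_jf).$$

For the second, put $v_l=2^{-l}v$, $h^{(l)}=h(v_l^\gamma,v_l)$ and $u_l=K_{h^{(l)}}\star f$, for $l\ge0$. The bandwidths decrease to zero, and $V_{h^{(l)}}=v_l$ by (5.3). Lemma 1(2) and the first assertion give

$$\|u_{l+1}-u_l\|_\infty\le C\|u_{l+1}-u_l\|_{(v_{l+1})}\le Cv_l^\gamma .$$

Since $u_l\to f$ in $\mathbb L_1$, summation gives $\|f-u_0\|_\infty\le Cv^\gamma$. In the same way, since $h\ge h^{(0)}$,

$$\|u_0-K_h\star f\|_\infty\le C\|u_0-K_h\star f\|_{(v)}\le Cv^\gamma+C\sum_jh_j^{\beta_j}v^{-1/r_j}.$$

Finally, $v^\gamma\le h_j^{\beta_j}v^{-1/r_j}$ for each $j$.

### A.3. Proof of Lemma 3

If $v<V_h$, then $\|\xi_h\|_{(v)}\le\|\xi_h\|_\infty\le C\|\xi_h\|_{(V_h)}$ by Lemma 1. Also $U_v(h)=U_{V_h}(h)$ and $h\in\mathcal H_{V_h}$. We may therefore assume $v\ge V_h$.

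Write $\sigma=\sigma_h$, $U=\sigma\sqrt{\ell(v)}\le\bar a(v)$ and $q=\sqrt{v/V_h}\ge1$. From $|\check G_i|\le1$ and the definition of $W_i$,

$$\sum_i\|W_i\|_2^2\le\sigma^2,\qquad \|W_i\|_\infty\le\sigma^2,\qquad \|W_i\|_2\le\sigma^2\sqrt{V_h},\qquad \sum_i|\check W_i|^2\le\sigma^2V_h.\tag{A.1}$$

Each $Z_i$ has a density bounded by $M$. Hence

$$\operatorname{Var}\xi_h(x)\le M\sigma^2,\qquad \int\operatorname{Var}\xi_h(x)\,dx\le\sigma^2.\tag{A.2}$$

$1^0$. *We show that $\mathbb E\|\xi_h\|_{(v)}\le C_0U$.* For $v\ge1$ this follows from (A.2), the bound $\|\xi_h\|_{(v)}\le v^{-1/2}\|\xi_h\|_2$, and $\ell(v)\ge1/(2v)$.

For $v<1$, put $z=\sqrt{\ell(v)}/(2\sigma)$. Each centered summand of $z\xi_h(x)$ is bounded by $2z\sigma^2=U\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\mathbb E\cosh(z\xi_h(x))\le\exp\{z^2\operatorname{Var}\xi_h(x)\}.$$

By Jensen's inequality and (A.2),

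$$\cosh\big(z\,\mathbb E\|\xi_h\|_{(v)}\big)\le1+\frac1v\int\big(\mathbb E\cosh(z\xi_h(x))-1\big)dx\le1+\frac{\ell(v)}{4v}e^{M\ell(v)/4}\le e^{C\ell(v)}.$$

As $\ell(v)\ge\ln2$, we conclude that $\mathbb E\|\xi_h\|_{(v)}\le C\ell(v)/z\le C_0U$.

$2^0$. *Concentration.* We use Theorem 1.1 of Klein and Rio [13] in the following form. Let $\Xi=\sup_\varphi\sum_i\varphi_i(Z_i)$, where the $Z_i$ are independent and the family is countable. Suppose that the summands are centered and bounded in absolute value by $\mathsf b$, and that each sum has variance at most $\mathsf v$. Then

$$\mathbb P\{\Xi\ge\mathbb E\Xi+x\}\le\exp\Big\{-\frac{x^2}{2\mathsf v+4\mathsf b\,\mathbb E\Xi+3\mathsf bx}\Big\},\qquad x>0.$$

The test functions in (5.1) satisfy $\|\varphi\|_2^2\le1/v$, and a countable $\mathbb L_2$-dense subfamily suffices. By (A.1), the Cauchy–Schwarz inequality and Plancherel's theorem, the inequality applies to $\Xi=\|\xi_h\|_{(v)}$ with

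$$\mathsf b=2\sigma^2/q,\qquad \mathsf v=M\sigma^2/q^2.$$

For $y\ge1\vee2C_0$, the choice $x=yU/2$ gives

$$\mathbb P\{\Xi>yU\}\le\exp\Big\{-cy\,\frac{q\,\ell(v)}{q^{-1}+\bar a(v)}\Big\}.$$

If $v\le1$, the fraction is at least $q\ell(v)/2$, while $\ell(V_h)\le\ell(v)+2\ln q\le Cq\ell(v)$.

If $v\ge1$, its denominator is at most $2v^{-1/2}$. The fraction is then at least $V_h^{-1/2}/4\ge\ell(V_h)/4$. This proves the lemma.

## References

[1] Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators.* Boston: Academic Press.

[2] Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 569–609.

[3] Daras, G., Cherapanamjeri, Y. and Daskalakis, C. (2024). How much is a noisy image worth? Data scaling laws for Ambient Diffusion. arXiv:2411.02780.

[4] De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.* **33** 293–306.

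[5] Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* **14** 562–579.

[6] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

[8] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

[9] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $R^d$. *Probab. Theory Related Fields* **159** 479–543.

[10] Hesse, C.H. (1995). Deconvolving a density from partially contaminated observations. *J. Multivariate Anal.* **55** 246–260.

[11] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10** 187–220.

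[12] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121** 137–170.

[13] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[14] Kulik, R., Sapatinas, T. and Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: Upper bounds on the $L^p$-risk. *Appl. Comput. Harmon. Anal.* **38** 357–384.

[15] Lepski, O.V. and Willer, T. (2017). Lower bounds in the convolution structure density model. *Bernoulli* **23** 884–926.

[16] Lepski, O.V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47** 233–287. See also arXiv:1704.04420.

[17] Rebelles, G. (2015). Structural adaptive deconvolution under $L_p$-losses. arXiv:1504.06246.

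[18] Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30** 1845–1877.

[19] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

[20] Yuan, M. and Chen, J. (2002). Deconvolving multidimensional density from partially contaminated observations. *J. Statist. Plann. Inference* **104** 147–160.
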